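\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Classification of the Limiting Behaviors of\\ Nonconvex-Nonconcave Minimax Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient flow of a minimization problem has a Lyapunov function, which severely restricts its limiting behavior. The gradient flow of a minimax problem is also generated by one scalar function, yet it can converge, cycle or diverge. We determine what else it can do. Let the players control $n\ge1$ and $m\ge1$ variables. We prove that a smooth vector field on $\RR^{n+m}$ with hyperbolic zeros has exactly the solution paths of a minimax gradient flow, after a smooth global change of coordinates, if and only if this is true near each zero. No dimensions are added and no approximation is made. For a generic field, the condition is that each zero has at most $\min(n,m)$ pairs of nonreal eigenvalues, which is automatic when $|n-m|\le1$. A single maximizing variable already produces every compact invariant set that contains no zero. We also show that, in dimension at least three, L2 regularization of one fixed objective can follow any smooth deformation of a return map to any accuracy. Thus regularization can induce every persistent bifurcation of such maps.
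\end{abstract}

\section{Introduction}
This paper concerns the long-run behavior of first-order methods for
\begin{equation}\label{eq:minimax}
\min_{x\in\RR^n}\max_{y\in\RR^m}L(x,y),\qquad n,m\ge1,
\end{equation}
where $L$ is smooth ($C^\infty$) and no convexity or concavity is assumed. Write $z=(x,y)$, $N=n+m$ and $F=(\nabla_xL,-\nabla_yL)$. With stepsize $s$, gradient descent ascent, its alternating version and the extragradient method are
\begin{align*}
\text{GDA:}\quad& z^+=z-sF(z),\\
\text{AGDA:}\quad& x^+=x-s\nabla_xL(x,y),\qquad y^+=y+s\nabla_yL(x^+,y),\\
\text{EGM:}\quad& z^+=z-sF(z-sF(z)).
\end{align*}
All three discretize the \emph{gradient flow}
\begin{equation}\label{eq:GF}
\dot z=X_L(z):=-F(z).
\end{equation}

\citet{GLWM} observed convergence, cycling and divergence when training a small generative adversarial network. They gave conditions on the Hessian under which a stationary point attracts, and they traced the passage from cycling to convergence under regularization to a Hopf bifurcation. Both analyses take place near a stationary point. They leave open the global question: which limiting behaviors, and which transitions between them, can a minimax problem have?

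One would expect restrictions. A vector field on $\RR^N$ consists of $N$ functions, while $X_L$ is built from one, and in minimization this difference excludes all nonstationary recurrence. We show that once both players are present, the only restrictions are at the stationary points.

\subsection{Our Contributions}
\begin{enumerate}
\item {\bf A classification of solution paths.} A vector field on $\RR^N$ with hyperbolic zeros is globally equivalent to a flow \eqref{eq:GF} exactly when it is so near each zero (Theorem~\ref{thm:main}). For generic fields this is decided by counting nonreal eigenvalues (Theorem~\ref{thm:generic}). These results hold for every pair $(n,m)$. They show that, apart from consequences of its local form at the stationary points, \eqref{eq:GF} obeys no law that survives changes of coordinates and of speed.

\item {\bf Arbitrary phase transitions from regularization.} For $N\ge3$, the return maps of one objective under increasing L2 regularization can approximate any prescribed smooth family of deformations of a disc, together with any number of derivatives (Theorem~\ref{thm:reg}).
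\end{enumerate}

\subsection{Related Works}
\paragraph{Nonconvergent minimax dynamics.}
Attracting cycles were exhibited by \citet{Letcher}, \citet{Hsieh} and \citet{GLWM}. \citet{Mourrat} constructs a nonconvergent planar example under a two-sided Polyak--{\L}ojasiewicz condition by designing its level lines. Gradient systems for indefinite metrics also describe electrical circuits \citep{BM,Smale72}. In particular, Chua's circuit \citep{Matsumoto} can be written in the form \eqref{eq:GF}, so the mere possibility of chaos is known. \citet{Bernasconi} prove that finding a stationary point of a constrained minimax problem takes exponentially many queries. None of these works characterizes the dynamics that can occur.

\paragraph{Universality.}
Arbitrary dynamics occur on an invariant hypersurface of a competitive system \citep{Smale76}, and can be approximated by replicator dynamics in a large matrix game \citep{AFP}. \citet{Tao} characterizes the nonsingular flows on compact manifolds that embed in a potential well. For \eqref{eq:GF} there is an elementary result of this kind: with $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$, the objective $-v\cdot G(u)$ gives $\dot u=G(u)$. All of these constructions add dimensions, and the last gives each player as many variables as the simulated system has. Our theorem prescribes the entire phase portrait in the given dimensions.

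\paragraph{Recognizing gradient flows.}
\citet{BCF} and \citet{BrooksMaas} study when a vector field is a gradient for \emph{some} Riemannian metric. Away from zeros that is a pointwise algebraic problem. In \eqref{eq:GF} the metric is fixed and flat, so one has to solve a nonlinear system of partial differential equations.

\paragraph{Techniques.}
Writing a correction as a sum of terms with squared amplitudes is an idea of \citet{Nash}. Inverting a generic underdetermined linear operator by a differential operator follows \citet[\S2.3.8]{Gromov}. \citet{AC} used the Nash--Moser theorem to reach diffeomorphisms exactly, in a setting where vector fields may be multiplied by arbitrary functions. That operation does not preserve the form \eqref{eq:GF}. Our replacement for it is Proposition~\ref{prop:approx}.

\section{Beyond Convergence, Cycling and Divergence}\label{sec:examples}
We begin with two consequences of Theorem~\ref{thm:generic}, both with $(n,m)=(2,1)$. Call a zero of a vector field \emph{nonresonant} if the eigenvalues $\lambda_1,\dots,\lambda_N$ of its Jacobian are distinct and satisfy no relation $\lambda_i=\sum_jk_j\lambda_j$ with integers $k_j\ge0$ and $\sum_jk_j\ge2$. Such a zero is hyperbolic, meaning that no eigenvalue has real part zero. A generic field has only nonresonant zeros. In dimension three, the theorem says that every such field has the solution paths of a minimax problem.

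\paragraph{The Lorenz system.}
Take the classical parameters $(10,28,8/3)$. The eigenvalues at the origin are $-8/3$ and $(-11\pm\sqrt{1201})/2$, and comparing rational parts excludes a resonance. At the other two zeros they are $\lambda$ and $a\pm ib$, where $\lambda+2a=-41/3$ and $3\lambda$ is the real root of $\mu^3+41\mu^2+912\mu+38880$. This root lies in $(-42,-41)$ and is therefore irrational. Hence $\lambda$ and $a$ are rationally independent, which again excludes a resonance. So the whole Lorenz phase portrait, including its strange attractor \citep{Tucker}, is that of a minimax gradient flow.

\paragraph{Bounded nonconvergence with no cycle.}
The system
\[
\dot u=(1-u^2-v^2)u-v,\qquad \dot v=(1-u^2-v^2)v+u,\qquad \dot w=-\sqrt2\,w
\]
has one zero, which is nonresonant, and one closed orbit. A plug of \citet{Kuperberg} is a smooth modification of a flow box that has no zeros or closed orbits, traps some entering orbit, and preserves the exit point of every orbit that passes through. Insert one so that it traps the closed orbit. The resulting minimax problem has one stationary point, and all its forward paths are bounded. Only the paths on a single curve converge, and \emph{there is no periodic orbit}. This example needs exact realization, since a small perturbation could create periodic orbits.

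\section{The Solution Paths of Minimax Problems}\label{sec:paths}
Section~\ref{sec:class} states the classification and Section~\ref{sec:transit} gives the two propositions behind it. Section~\ref{sec:discrete} returns to GDA, AGDA and EGM. Proofs are in the appendix.

\subsection{Classification of the Gradient Flows}\label{sec:class}
\begin{definition}
Smooth vector fields $G$ and $G'$ are \emph{equivalent} if $\varphi_*G=\lambda G'$ for a smooth diffeomorphism $\varphi$ and a smooth function $\lambda>0$. A field on $\RR^N$ is \emph{$(n,m)$-minimax} if it is equivalent on all of $\RR^N$ to $X_L$ for some smooth $L:\RR^n\times\RR^m\to\RR$. It is \emph{locally $(n,m)$-minimax} at $p$ if its restriction to a neighborhood of $p$ is equivalent to the restriction of some $X_L$ to an open set.
\end{definition}

Thus $\varphi$ matches the oriented solution paths of the two fields.

\begin{theorem}\label{thm:main}
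Let $n,m\ge1$, and let $G$ be a smooth vector field on $\RR^{n+m}$ all of whose zeros are hyperbolic. Then $G$ is $(n,m)$-minimax if and only if it is locally $(n,m)$-minimax at each zero.
\end{theorem}

In particular, every field without zeros is $(n,m)$-minimax. For generic fields the local condition is explicit.

\begin{theorem}\label{thm:generic}
Suppose that all zeros of $G$ are nonresonant. Then $G$ is $(n,m)$-minimax if and only if its Jacobian at each zero has at most $\min(n,m)$ conjugate pairs of nonreal eigenvalues. If $|n-m|\le1$, every such $G$ is $(n,m)$-minimax.
\end{theorem}

On compact sets without zeros, no hypothesis is needed.

\begin{corollary}\label{cor:compact}
Let $G$ be any smooth vector field on $\RR^N$, and let $K$ be a compact set on which $G\ne0$. For every splitting $N=n+m$ with $n,m\ge1$, some $(n,m)$-minimax field agrees with $G$ near $K$.
\end{corollary}

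\subsection{Prescribing Transit Maps}\label{sec:transit}
Put $d=N-1$, and let $D\subset\RR^d$ be a closed ball. Let $\GG(D)$ be the group of time-one maps of time-dependent vector fields with compact support in the interior of $D$.

A \emph{box} for a vector field is an embedded copy $B$ of $[0,1]\times D$, with coordinates $(t,w)$, in which the field is a positive multiple of $\partial_t$. Given a box for $X_L$, a \emph{modification} of $L$ is a smooth $L'$ such that $L'-L$ has compact support in the interior of $B$ and every orbit of $X_{L'}$ in $B$ runs from $\{t=0\}$ to $\{t=1\}$. Following these orbits defines its \emph{transit map} $D\to D$.

The transit map is all that equivalence records about a box. It consists of $N-1$ functions of $N-1$ variables, so one function $L'$ of $N$ variables has enough freedom to encode it.

\begin{prop}\label{prop:approx}
For every smooth $L$ and every box for $X_L$, each $\psi\in\GG(D)$ is a $C^\infty$ limit of transit maps of modifications of $L$.
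\end{prop}

The proof inserts thin terraces in the level sets of $L$, along which orbits slide sideways. Terraces alone can only carry an orbit toward the values of $L$ to which it is already heading. But along \eqref{eq:GF} we have $\dot L=\|\nabla_yL\|^2-\|\nabla_xL\|^2$, and the sign of this quantity can be reversed in a thin layer with almost no effect on the transit map. This is where both players are needed.

To remove the approximation error, we use an open and dense condition on finitely many derivatives of $L$, called \emph{freeness} and defined in Appendix~\ref{app:free}.

\begin{prop}\label{prop:exact}
If $L$ is free on a box $B$ for $X_L$, then each $\psi\in\GG(D)$ is exactly the transit map of a modification that is free on $B$.
\end{prop}

No smallness is required of $\psi$. Consequently a realization by a free objective can be carried along any compactly supported homotopy of vector fields that stays away from zeros. Theorem~\ref{thm:main} follows by joining $G$ to one minimax field.

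\subsection{Consequences for the Discrete-Time Algorithms}\label{sec:discrete}
Attracting sets persist under discretization \citep{KL}, which gives the following.

\begin{corollary}\label{cor:discrete}
Let $A$ be a compact asymptotically stable set of a smooth vector field on $\RR^{n+m}$, containing no zero. There are a smooth $L$, a diffeomorphism $\varphi$ and a neighborhood $U_0$ of $\varphi(A)$ with the following property. For every neighborhood $U$ of $\varphi(A)$ and all sufficiently small $s$, the iterates of GDA, AGDA and EGM from any point of $U_0$ eventually remain in $U$ and do not converge.
\end{corollary}

\section{Phase Transitions Induced by Regularization}\label{sec:reg}
Let $R(z)=\frac12(\|x\|^2-\|y\|^2)$ and consider the objectives $L+\alpha R$, as \citet{GLWM} do. Their flows are $\dot z=X_L(z)-\alpha z$, so the parameter enters in a very restricted way. Even so, it can drive essentially any evolution of a return map.

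By a \emph{smooth family} in $\GG(D)$ we mean the time-one maps $\psi_\alpha$ of time-dependent fields that depend smoothly on $\alpha\in[0,1]$ and are supported in one compact subset of the interior of $D$.

\begin{theorem}\label{thm:reg}
Let $n,m\ge1$ and $N\ge3$. Let $\psi_\alpha$ be a smooth family in $\GG(D)$, let $k\in\mathbb N$ and let $\delta>0$. There are a smooth $L$ and an embedding in $\RR^N$ of a neighborhood of $D$ such that, for every $\alpha\in[0,1]$, the gradient flow of $L+\alpha R$ is transverse to the embedded disc and has a first-return map $\widetilde\psi_\alpha$ defined on $D$, with
\[
\|\widetilde\psi-\psi\|_{C^k([0,1]\times D)}<\delta .
\]
\end{theorem}

Every feature of such a family that persists under small perturbations therefore occurs along a regularization path. Examples are folds of cycles, period doubling, the birth of invariant tori, and generically unfolded homoclinic tangencies. More regularization need not give simpler behavior: as $\alpha$ grows, horseshoes can be created and destroyed any prescribed finite number of times.

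\section{Conclusion}
For fields with hyperbolic zeros, minimax structure constrains solution paths only at the stationary points, and generically the constraint is an eigenvalue count. Any global theory of these dynamics must therefore rest on further assumptions about the objective. Our results have three limitations. Equivalence allows a change of speed. The objectives are smooth, but we do not make them analytic or bound their derivatives. For the discrete-time methods we locate the limit sets but do not classify them.

\appendix
\section{Deferred Proofs}
Unless stated otherwise, limits and small perturbations refer to the $C^\infty$ topology, and $O(\cdot)$ terms are bounded in every $C^k$ norm in the variables in use. The Euler, Trotter and commutator product formulas for compactly supported vector fields converge in this sense.

For covectors put $\ip ab=-a_x\cdot b_x+a_y\cdot b_y$, so that $X_Lf=\ip{dL}{df}$. In a box for $X_L$ we have $\ip{dL}{dw^i}=0$ and $\ip{dL}{dt}>0$, and $\ip{dL}{dL}$ has the sign of $\partial_tL$. Where $\partial_tL\neq0$ we can use \emph{level coordinates} $(r,w)$, where $r=\pm L$ increases with $t$. The matrix
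\[
\Gamma^{ij}=\ip{dw^i}{dw^j}/\ip{dr}{dr}
\]
is symmetric and invertible. For any function $f$, with the same choice of sign,
\begin{equation}\label{eq:level}
X_{\pm f}\ \text{ is a positive multiple of }\ (\partial_rf)\,\partial_r+(\Gamma\nabla_wf)\cdot\partial_w .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:approx}}
Fix a smooth nondecreasing $\chi$ that equals $0$ near $(-\infty,-1]$, equals $1$ near $[1,\infty)$, and has $\int(\chi')^2=1$. The next lemma builds a terrace at the level $r=0$; other levels are treated by translation. We use it with $(\mu,\nu)=(0,1)$ here and with $\nu=0$ for Theorem~\ref{thm:reg}.

\begin{lemma}\label{lem:terrace}
Let $a(w)\ge0$ and $S(w)$ be smooth, with $\{0\}\times\supp a$ compact in the domain of the level coordinates. Let $\mu,\nu\in[0,1]$. For small $h>0$, the equation
\[
r=u(\sigma,w):=\sigma+h^2a(w)\Big[\chi\Big(\frac{\sigma-\nu h^2S(w)}{h^5}\Big)-\chi\Big(\frac\sigma h\Big)\Big]
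\]
defines a smooth function $\sigma(r,w)$ that equals $r$ outside $(-h,h)\times\supp a$. Along the gradient flow of $\pm(\sigma+\mu h^2S)$ the coordinate $r$ increases, and the map from $\{r=-h\}$ to $\{r=h\}$ is
\[
w\mapsto w+h(\mu+\nu)\,a^2\,\Gamma(0,w)\nabla S+O(h^2).
\]
The estimate includes derivatives in $(w,\mu)$ and is uniform for $a,S,\Gamma$ in $C^\infty$-bounded sets.
\end{lemma}
\begin{proof}
The bracket vanishes for $|\sigma|\ge h$, and $u_\sigma\ge1-h\max a\max\chi'>0$. This gives the first assertion. Since $d\sigma=(dr-\nabla_wu\cdot dw)/u_\sigma$, formula \eqref{eq:level} shows that $r$ increases and
\begin{equation}\label{eq:slide}
\frac{dw}{dr}=\Gamma(r,w)\big(\mu h^2u_\sigma\nabla S-\nabla_wu\big).
\end{equation}
Put $\xi=(\sigma-\nu h^2S)/h^5$. In the two regions $|\xi|\ge1$, the first $\chi$-term is constant. There we use $\rho=\sigma/h\in[-1,1]$ as the independent variable. The right side of \eqref{eq:slide} is $O(h^2)$, so $dw/d\rho=O(h^3)$.

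In the region $|\xi|\le1$ we use the coordinates $(\xi,w)$. Then $r=h^2U$, where
\[
U=\nu S+h^3\xi+a\big[\chi(\xi)-\chi(\nu hS+h^4\xi)\big],\qquad 0<U_\xi=h^3u_\sigma=a\chi'(\xi)+O(h^3).
\]
The right side of \eqref{eq:slide} is $E/h$, with $E=(\mu+\nu)a\chi'(\xi)\Gamma(0,w)\nabla S+O(h^2)$. Hence $dw=hE\,dU$, that is,
\[
\frac{dw}{d\xi}=\frac{hEU_\xi}{1-hE\cdot\nabla_wU}=h(\mu+\nu)a^2\chi'(\xi)^2\,\Gamma(0,w)\nabla S+O(h^2).
\]
The three differential equations and their interfaces $\rho=\nu hS\pm h^4$ are smooth in all variables up to and including $h=0$. Integrating and composing proves the lemma.
\end{proof}

Fix a box. Let $V=V_t(w)$ be a time-dependent vector field on $D$ with compact support in the interior of the box. Call $V$ \emph{attainable} if, for all $t_1<t_2$, its flow from $t_1$ to $t_2$ is a limit of transit maps of modifications in the slab $[t_1,t_2]\times D$. We must show that every $V$ is attainable.

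Transit maps of successive slabs compose. Using $V^1,\dots,V^k$ cyclically on short intervals therefore shows that \emph{an average of attainable fields is attainable}. By a partition of unity, if every point of an open set has a neighborhood such that all fields supported there are attainable, then so are all fields supported in that open set.

\begin{lemma}\label{lem:monotone}
If $\partial_tL\cdot(\partial_t+V)L>0$ on $\supp V$, then $V$ is attainable.
\end{lemma}
\begin{proof}
It suffices to treat short intervals $[t_1,t_2]$. During such an interval, $V$ is supported in an open set $U\subset D$ with $\partial_tL\ne0$ on $[t_1,t_2]\times U$. Multiply $V$ by a $[0,1]$-valued cutoff in $t$ that vanishes near $t_1$ and $t_2$. This preserves the hypothesis and changes the flow arbitrarily little.

Level coordinates identify $(t_1,t_2)\times U$ with an open set $\Omega\subset\RR\times D$ whose vertical fibers are intervals. By hypothesis, $\partial_t+V$ is a positive multiple of $\partial_r+\widetilde V$, where $\widetilde V$ points in the $w$-directions and has compact support in $\Omega$. So we must approximate the flow of $dw/dr=\widetilde V$.

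Each component $\beta$ of $\Gamma^{-1}\widetilde V$ equals $a_+^2-a_-^2$, where $a_\pm=(c\zeta\pm\beta/c)/2\ge0$. Here $\zeta\ge0$ is a cutoff equal to $1$ on $\supp\beta$, and $c$ is large. Therefore
\[
4d\,\widetilde V=\sum_{j=1}^{2d}a_j^2\,\Gamma\nabla S_j,\qquad 0\le a_j\in C_c^\infty(\Omega),\quad S_j\in\{\pm w^1,\dots,\pm w^d\}.
\]
Cut the $r$-axis into intervals of length $2h$. In each, insert a terrace with $(\mu,\nu)=(0,1)$, using the pairs $(a_j,S_j)$ cyclically and freezing $a_j$ at the midpoint. For small $h$ this is a modification supported in $\Omega$. Each run of $2d$ terraces has length $4dh$ and acts as $\mathrm{id}+4dh\widetilde V+O(h^2)$. The Euler product formula finishes the proof.
\end{proof}

Call a point of the box \emph{mixed} if $\ip{dL}{dt}^2>\ip{dL}{dL}\ip{dt}{dt}$ there. This is an open condition, and it depends on the choice of $t$.

\begin{lemma}\label{lem:mixed}
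Every $V$ supported in the set of mixed points is attainable.
\end{lemma}
\begin{proof}
We work in a small product neighborhood $I\times U$ of a mixed point. There $dL$ and $dt$ are independent, so we can choose a basis $E_1,\dots,E_d$ of $\RR^d$ with all $E_iL>0$. By averaging, we may assume $V=\epsilon bE_i$ with $b\ge0$ and $\epsilon\in\{-1,1\}$.

At the mixed point, the polynomial $p(c)=\ip{dL+c\,dt}{dL+c\,dt}$ has positive discriminant, so it has a root at which $p'>0$. Near this root choose $c$ with $\epsilon p(c)>0$ and $p'(c)>0$. Since $p'$ is affine and $p'(0)>0$, it is positive on a compact interval $J$ containing $0$ and $c$ in its interior. We take $I\times U$ so small that these inequalities hold throughout it, for both values of $\epsilon$.

Let $\psi$ be the flow of $V$ from $t_1$ to $t_2$. Choose $t_0\in I\cap(t_1,t_2)$; if there is none, $\psi$ is the identity. Take $\theta\in C_c^\infty(\RR)$ with $\theta(0)=0$, $\theta'(0)=c$ and $\theta'(\RR)\subset J$. Take a $[0,1]$-valued cutoff $\zeta\in C_c^\infty(U)$ equal to $1$ near the projection of $\supp V$, and put
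\[
L_h=L+h\,\zeta(w)\,\theta\big((t-t_0)/h\big).
\]
For small $h$ we have $\ip{dL_h}{dt}>0$, so $L_h$ is a modification. Using $(t-t_0)/h$ as the independent variable shows that its transit maps from $t_1$ to $t_0$ and from $t_0$ to $t_2$ are $\mathrm{id}+O(h)$.

Now fix $h$ and take a thin box for $X_{L_h}$ around $\{t=t_0\}$, labeling each orbit by its value of $w$ at $t_0$. On $\{t=t_0,\ \zeta=1\}$ we have $dL_h=dL+c\,dt$. So if the box is thin enough, then $\epsilon\partial_tL_h>0$ and $E_iL_h>0$ in it, over the projection of $\supp V$. By reparametrizing time, $\psi$ is the flow across this thin box of a field $\epsilon\tilde bE_i$ with $\tilde b\ge0$. Lemma~\ref{lem:monotone} applies to that field and $L_h$. Thus $(\mathrm{id}+O(h))\circ\psi\circ(\mathrm{id}+O(h))$ is a limit of transit maps in the slab. Let $h\to0$.
\end{proof}

It remains to handle points that are not mixed. At such points $\ip{dL}{dL}\ne0$.

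\emph{The case $N=2$.} The form has signature $(1,1)$, so a point fails to be mixed exactly when $dL$ is a multiple of $dt$. All such points lie in the open set $\{2|VL|<|\partial_tL|\}$. Choose a $[0,1]$-valued cutoff $\zeta$ supported in this set and equal to $1$ near the non-mixed points of $\supp V$. Then $2\zeta V$ is attainable by Lemma~\ref{lem:monotone}, and $2(1-\zeta)V$ by Lemma~\ref{lem:mixed}. Their average is $V$.

\emph{The case $N\ge3$.} At a non-mixed point, the covectors $dw^i$ span the orthogonal complement of $dL$. Because $n,m\ge1$, this complement contains a nonempty open cone on which the form has the sign opposite to $\ip{dL}{dL}$. Choose linear coordinates $e_1,\dots,e_d$ on $\RR^d$ whose differentials have that opposite sign on the closure of a small neighborhood $I\times U$. Since $d\ge2$, splitting a field supported there into components and averaging reduces us to the case $Ve=0$, where $e$ is one of the $e_i$.

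Let $\psi$ be the flow from $t_1$ to $t_2$. It is the end of an isotopy $\psi_\tau$, $\tau\in[0,1]$, that preserves $e$ and is compactly supported in $U$. As before, we may assume that there are $c_1<c_2$ in $I\cap(t_1,t_2)$. For large $k$ put
\[
t'=t-c_1-k^{-1}\sin(k^2e),\qquad t''=t-c_2-k^{-1}\cos(k^2e).
\]
Thin neighborhoods of $\{t'=0\}$ and $\{t''=0\}$ are disjoint successive boxes in the slab, with time coordinates $t'$ and $t''$. Over $U'=U\cap\{|\cos(k^2e)|>1/2\}$, the numbers $\ip{dt'}{dt'}$ and $\ip{dL}{dL}$ have opposite signs, so the first box is mixed there. Likewise the second is mixed over $U''=U\cap\{|\sin(k^2e)|>1/2\}$.

Choose a $[0,1]$-valued $\zeta(e)$ such that $\zeta$ is supported in $\{|\cos(k^2e)|>1/2\}$ and $1-\zeta$ in $\{|\sin(k^2e)|>1/2\}$. Put $\psi'(w)=\psi_{\zeta(e(w))}(w)$ and $\psi''=\psi\circ(\psi')^{-1}$. These are diffeomorphisms because $e$ is preserved. They are the ends of the isotopies $\psi_{\tau\zeta}$ and $\psi_{\zeta+\tau(1-\zeta)}\circ\psi_\zeta^{-1}$, which are compactly supported in $U'$ and $U''$. Lemma~\ref{lem:mixed} approximates $\psi'$ in the first box and $\psi''$ in the second. Hence $V$ is attainable, and Proposition~\ref{prop:approx} follows. \qed

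\subsection{Free Objectives}\label{app:free}
Where $q=\ip{dL}{dL}\ne0$, let $T=X_L/q$ and define the tensor $\Gamma(a,b)=\ip ab/q-a(T)b(T)$. In coordinates $(r,w)$ with $r=L$ and $w$ constant on orbits, $T=\partial_r$ and $\Gamma$ is the matrix defined earlier. Its $k$th Lie derivative along $T$ is $\Gamma_k=\partial_r^k\Gamma$. Put $M=d(d+3)/2$ and consider the following condition at a point:
\begin{equation}\label{eq:indep}
\text{the pairs }\Big(\Gamma_k^{ij},\ \sum_j\partial_j\Gamma_k^{ij}\Big),\quad k=1,\dots,M,\quad\text{are linearly independent.}
\end{equation}
In the coordinates $(r,w)$, it says that these pairs form a basis of $\mathrm{Sym}_d\times\RR^d$.

The condition does not depend on coordinates, since the divergence of a tensor transforms as a vector at a point where the tensor vanishes. In Cartesian coordinates the entries of the pairs are polynomials in $1/q$ and the derivatives of $L$ of positive order. Multiplying their Gram determinant by a high power of $q$ gives a polynomial $\Delta$ in those derivatives such that
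\[
\Delta\ne0\quad\Longleftrightarrow\quad q\ne0\text{ and \eqref{eq:indep} holds.}
\]

This polynomial is not zero. To see this, write $z=(z_0,z')$ with $z_0=y_1$, and let $\eta$ be the diagonal matrix of the form in the variables $z'$. Take
\[
L=z_0+\varepsilon\,\partial_0Q,\qquad Q=\tfrac12z'^{\,T}H(z_0)z'+c(z_0)\cdot z',\qquad H(0)=0,\quad c(0)=0,
\]
with $H$ symmetric. Then $q=1+2\varepsilon\partial_0^2Q+O(\varepsilon^2)$, and the first integrals equal to $z'$ on $\{z_0=0\}$ are $w=z'-\varepsilon\eta\nabla_{z'}Q+O(\varepsilon^2)$. Hence
\[
\Gamma=\eta-2\varepsilon\big(\eta\,\partial_0^2Q+\eta\,\nabla_{z'}^2Q\,\eta\big)+O(\varepsilon^2).
\]
At the origin, the $k$th pair in \eqref{eq:indep} is $-2\varepsilon\big(\eta H^{(k)}(0)\eta,\ \eta c^{(k+2)}(0)\big)+O(\varepsilon^2)$. For suitable polynomials $H,c$ and small $\varepsilon\ne0$, these pairs are independent.

Put $P_0=\Delta$. If $P_j$ is not constant, let $P_{j+1}$ be a nonzero partial derivative of $P_j$ with respect to a jet variable of the highest order occurring in $P_j$. The sequence ends at a nonzero constant. Let $\mathcal D$ denote total differentiation along $X_L$. In a jet space of sufficiently high finite order define, for each nonconstant $P_j$,
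\[
\Sigma_j=\{dL\ne0,\ \ P_{j+1}\ne0,\ \ P_j=\mathcal DP_j=\dots=\mathcal D^NP_j=0\}.
\]
Let $\Sigma$ be the closure of $\bigcup_j\Sigma_j$. We call $L$ \emph{free} at $p$ if $dL(p)\ne0$ and the jet of $L$ at $p$ is not in $\Sigma$.

\begin{lemma}\label{lem:free}
(a) Freeness on a compact set persists under small perturbations of $L$.

(b) If $dL\ne0$ on a compact set $C$, then arbitrarily small perturbations, supported in any given neighborhood of $C$, make $L$ free on $C$.

(c) If $L$ is free along an orbit segment of positive length, then $\Delta\ne0$ somewhere on it.
\end{lemma}
\begin{proof}
Part (a) holds because $\Sigma$ is closed.

For (b), let $l\ge1$ be the order of $P_j$. Its differential in the variables of order $l$ is a homogeneous polynomial $\pi(\xi)$ in a covector $\xi$, and $\pi\ne0$ on $\Sigma_j$. The polynomial $\mathcal D^kP_j$ has order $l+k$, and its corresponding differential is $\pi(\xi)\,\xi(X_L)^k\ne0$. So the $N+1$ equations defining $\Sigma_j$ have independent differentials. Taking the closure of a semialgebraic set preserves its dimension, so $\Sigma$ has codimension at least $N+1$. By Sard's theorem, for almost every polynomial $f$ of degree at most the jet order, the jets of $L+f$ miss $\Sigma$. Take $f$ small and multiply it by a fixed cutoff equal to $1$ near $C$.

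For (c), suppose that $P_0$ vanishes on the segment. Take the least $j$ for which $P_{j+1}$ does not vanish identically there. At a point where $P_{j+1}\ne0$, the jet lies in $\Sigma_j$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}
We use the following form of the Nash--Moser theorem \citep[Theorem III.1.1.3]{Hamilton}. A smooth tame map from an open subset of a tame Fr\'echet space to another such space is open, provided that its derivative has a smooth tame family of right inverses. For a compact domain $K$ with smooth boundary, the space $C^\infty(K)$ is tame, and so is its subspace $C_0^\infty(K)$ of functions vanishing to infinite order on $\partial K$. Nonlinear differential operators are smooth tame maps \citep[\S\S II.1.3 and II.2.2]{Hamilton}.

\begin{lemma}\label{lem:ift}
Suppose that $\Delta\ne0$ on $I\times U$ inside a box, where $I$ is an open interval and $U$ an open ball. Let $C\subset U$ be compact. Every diffeomorphism $\psi$ supported in $C$ and close enough to the identity is the transit map of a modification $L+\ell$ supported in $I\times U$. Moreover, $\ell$ can be taken arbitrarily small if $\psi$ is close enough to the identity.
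\end{lemma}
\begin{proof}
Choose a compact interval $I'\subset I$ and a compact smooth domain $K\subset I\times U$ containing $I'\times C$ in its interior. Let $g=\ip\cdot\cdot/q$, where $q$ is computed from the fixed objective $L$. Define
\[
\mathcal P(\kappa,\ell,v)=\Big(\kappa,\ \big(g(d(L+\ell),d(\kappa^i+v^i))-g(dL,d\kappa^i)\big)_{i=1}^d\Big).
\]
This maps $C^\infty(K)^d\times C_0^\infty(K)\times C_0^\infty(K)^d$ to $C^\infty(K)^d\times C_0^\infty(K)^d$, and sends $(w,0,0)$ to $(w,0)$.

We first show that $\mathcal P$ is open near $(w,0,0)$. Introduce the vector fields $X=g(d(L+\ell),\cdot)$ and $Z_i=g(d(\kappa^i+v^i),\cdot)$, and put
\[
\mathcal A(\dot\ell,\dot v)=(X\dot v^i+Z_i\dot\ell)_{i=1}^d .
\]
The derivative of $\mathcal P$ is $(\dot\kappa,\ \mathcal A(\dot\ell,\dot v)+g(d\ell,d\dot\kappa))$. It suffices to find a right inverse of $\mathcal A$ that is a differential operator whose coefficients are smooth functions of the point and of finitely many derivatives of $(\kappa,\ell,v)$. Such an operator preserves $C_0^\infty(K)$ and is smooth tame.

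Consider columns of $d$ scalar differential operators. Let $\mathcal I$ be the set of those of the form $\mathcal A\circ P'$, where $P'$ is a column of $d+1$ differential operators. This set is closed under sums and under composition on the right. It contains $Z=(Z_i)$ and $\mathbf e_iX$, where $\mathbf e_i$ is the $i$th constant unit column. If $P\in\mathcal I$, then
\[
[X,P]=\sum_i\mathbf e_iX\circ P_i-P\circ X\in\mathcal I .
\]
So $Z^{(k)}=\mathrm{ad}_X^kZ\in\mathcal I$. Let $\mathcal F\subset\mathcal I$ be the finite list consisting of the $\mathbf e_iX$, the $Z^{(k)}$ for $1\le k\le M$, and their compositions on the right with one coordinate derivative.

A column of order at most two has a unique expression $\sum_{|\beta|\le2}\partial^\beta\circ c_\beta$, and composing on the right with a function multiplies all the $c_\beta$ by that function. We claim that at $(\kappa,\ell,v)=(w,0,0)$ every such column is a combination $\sum_{P\in\mathcal F}P\circ f_P$ with smooth functions $f_P$. In the coordinates $(r,w)$ with $r=L$, we have $X=\partial_r$ and
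\[
Z_i^{(k)}=\sum_j\Gamma_k^{ij}\partial_j=\sum_j\partial_j\circ\Gamma_k^{ij}-\sum_j(\partial_j\Gamma_k^{ij}).
\]
By \eqref{eq:indep}, combinations of the $Z^{(k)}$ give all the columns $\mathbf e_i$ and $\mathbf e_i\partial_j+\mathbf e_j\partial_i$. Since $P\circ f\circ\partial=P\circ\partial\circ f-P\circ(\partial f)$, combinations of $\mathcal F$ also give their compositions with one more derivative. Now
\[
2\mathbf e_i\partial_j\partial_k=(\mathbf e_i\partial_j+\mathbf e_j\partial_i)\partial_k+(\mathbf e_i\partial_k+\mathbf e_k\partial_i)\partial_j-(\mathbf e_j\partial_k+\mathbf e_k\partial_j)\partial_i,
\]
and the terms containing $\partial_r$ come from $\mathbf e_iX$. This proves the claim.

Thus the matrix of coefficients of the list $\mathcal F$ is surjective at every point of $K$. This remains true for $(\kappa,\ell,v)$ near $(w,0,0)$. Its pseudoinverse expresses each $\mathbf e_i$ as $\sum_PP\circ f_{P,i}$, with coefficients of the required kind. Hence $\mathbf e_i=\mathcal A\circ P_i'$, and $f\mapsto\sum_iP_i'f_i$ is the desired right inverse. So $\mathcal P$ is open near $(w,0,0)$.

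Finally, let $\rho(t)$ rise from $0$ to $1$ within $I'$, and put $\kappa=w+\rho(t)(\psi^{-1}(w)-w)$. The function $g(dL,d\kappa)$ is small and supported in $I'\times C$. Solve $\mathcal P(\kappa,\ell,v)=(\kappa,-g(dL,d\kappa))$ with $\ell,v$ small, and extend them by zero. Then $t$ increases along $X_{L+\ell}$, and $\kappa+v$ is constant along its orbits. This function equals $w$ below $K$ and $\psi^{-1}(w)$ above $K$. So the transit map is $\psi$.
\end{proof}

To prove the proposition, choose a closed ball $D'$ in the interior of $D$ with $\psi\in\GG(D')$. By Lemma~\ref{lem:free}(c) and compactness, there are balls $U_1,\dots,U_k$ covering $D'$ and intervals $I_j\subset(1/2,1)$ with $\Delta\ne0$ on $I_j\times U_j$. After shrinking and relabeling, the intervals are disjoint and increasing.

Let $\zeta_j\in C_c^\infty(U_j)$ sum to $1$ on $D'$. For a small map $b$ supported in $D'$, put $\theta_j=\mathrm{id}+(\zeta_1+\dots+\zeta_j)b$. Then $\mathrm{id}+b$ is the composition of the maps $\theta_j\circ\theta_{j-1}^{-1}$, each close to the identity and supported in a fixed compact subset of $U_j$. By Lemmas~\ref{lem:ift} and~\ref{lem:free}(a), every diffeomorphism supported in $D'$ and close enough to the identity is therefore the transit map of a free modification in the upper half of the box.

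By Proposition~\ref{prop:approx}, some modification in $[0,1/2]\times D'$ has a transit map $\psi_1$ as close to $\psi$ as we wish. By Lemma~\ref{lem:free}(a,b), a further small perturbation in the interior of that region makes it free. This is still a modification, with a nearby transit map, because exit times are bounded and exits are transverse. Call that transit map $\psi_1$ again, and realize $\psi\circ\psi_1^{-1}$ in the upper half. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Necessity is immediate. For sufficiency, call a field $Y$ \emph{realized} if $Y=\lambda\varphi^*X_L$, where $\lambda>0$, $\varphi$ is a diffeomorphism of $\RR^N$, and $L$ is free away from its critical points. A change of realization is \emph{confined} to an open set $O$ if $\lambda$, $\varphi$ and $L\circ\varphi$ are unchanged outside a compact subset of $O$.

\paragraph{Step 1: one box.}
Suppose that $Y$ is realized and $B$ is a box for $Y$. Let $Y'$ agree with $Y$ outside a compact subset of the interior of $B$, with $Y't>0$ on $B$. We show that $Y'$ is realized, by a change confined to the interior of $B$.

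The transit map of $Y'$ lies in $\GG(D)$. Proposition~\ref{prop:exact}, applied in $\varphi(B)$, gives a realized field $Y''=\lambda\varphi^*X_{L'}$ with the same transit map. Let $T'(w)$ and $T''(w)$ be the crossing times from $(0,w)$ for the two fields. Send the point at time $\tau$ on the $Y'$-orbit of $(0,w)$ to the point on its $Y''$-orbit at time
\[
\tau+(T''(w)-T'(w))\,\rho(\tau/T'(w)).
\]
Here $\rho$ equals $0$ near $0$, equals $1$ near $1$, and satisfies $0\le\rho'\le1+\varepsilon$. For small $\varepsilon$, the displayed expression has positive derivative in $\tau$. We obtain a diffeomorphism of $B$ that matches oriented orbits. It is the identity near $\partial B$ because the transit maps agree. So $Y'$ is realized.

\paragraph{Step 2: compactly supported homotopies.}
Let $Y_\tau$, $\tau\in[0,1]$, be a smooth path of fields that have no zeros in an open set $O$ and are independent of $\tau$ outside a compact set $C\subset O$. We show that a realization of $Y_0$ gives one of $Y_1$, by a change confined to $O$.

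Fix $\tau$. Cover $C$ by the interiors of finitely many boxes $B_j\subset O$ for $Y_\tau$, and take subordinate cutoffs $\zeta_j$ that sum to $1$ on $C$. The fields
\[
Y^j=Y_\tau+(\zeta_1+\dots+\zeta_j)(Y_{\tau'}-Y_\tau)
\]
lead from $Y_\tau$ to $Y_{\tau'}$. For $\tau'$ near $\tau$, each of $Y^{j-1}$ and $Y^j$ has a box close to $B_j$ that contains $\supp\zeta_j$ in its interior, and both fields increase its coordinate $t$. Step~1 passes between them in either direction. So the existence of a realization of $Y_\tau$ by a change confined to $O$ is locally constant in $\tau$, and hence constant.

\paragraph{Step 3: an objective with the right zeros.}
The zero set $Z$ of $G$ is closed and discrete. Put $W=\RR^N\setminus Z$. We may replace $G$ by any equivalent field.

First move $Z$ onto the first coordinate axis. To do so, choose an origin whose distances to the points of $Z$ are distinct and positive, and apply a map $z\mapsto A(\|z\|)z$, where $A$ is a smooth path in $SO(N)$ that is constant near $0$.

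Next consider the given local equivalence at $p\in Z$. Translations and coordinate reflections preserve the class of fields $X_L$, so we may assume that it fixes $p$ and preserves orientation. Its germ then extends to a diffeomorphism supported in an arbitrarily small ball. After these changes and multiplication by a positive function, $G=X_{L_p}$ near each $p\in Z$.

Let $\omega=(-G_x,G_y)$, and write $z=(z_1,z')$ and $\omega=(\omega_1,\omega')$. The function
\[
\int_0^{z_1}\omega_1(\tau,0)\,d\tau+\omega'(z_1,0)\cdot z'
\]
has differential $\omega$ along the axis. Near $p$ it has the same value and differential along the axis as $L_p$ plus a constant. Patching these functions with cutoffs gives $\widehat L$ with $X_{\widehat L}=G$ along the axis and near $Z$. On a thin tube about the axis, of variable radius, we then have $\|X_{\widehat L}-G\|<\|G\|$ away from $Z$.

Let $L_0$ be the composition of $\widehat L$ with an embedding of $\RR^N$ into this tube that shrinks each slice $\{z_1=\text{const}\}$ radially and is the identity on a smaller tube. The critical set of $L_0$ is $Z$.

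Call a homotopy of fields \emph{admissible} if it has no zeros in $W$ and is constant near $Z$. Shrinking the slices into the smaller tube, while fixing a neighborhood of the axis, deforms the identity into a map $e$. This deforms $G$ and $X_{L_0}$ admissibly into $G\circ e$ and $X_{L_0}\circ e$. The straight line between the last two fields is admissible. Hence $X_{L_0}$ is admissibly homotopic to $G$.

\paragraph{Step 4: making it free.}
Apply Lemma~\ref{lem:free}(b) successively on a cover of $W$ by compact balls, with supports that are locally finite in $W$. Make the $j$th perturbation so small that it has $C^j$ norm below $2^{-j}$, preserves freeness on the earlier balls, and changes the field pointwise by at most $2^{-j}\|X_{L_0}\|/10$. The limit $L_1$ is smooth and free on $W$, and $L_1-L_0$ vanishes to infinite order on $Z$.

By the theorem of \citet{Chen}, two smooth fields with the same Taylor series at a hyperbolic zero are locally conjugate by a smooth diffeomorphism tangent to the identity. Cut off these conjugacies in small disjoint balls about the points of $Z$. This gives a diffeomorphism $\theta$ fixing $Z$, as $C^1$-close to the identity in each ball as we wish, with $\theta_*X_{L_1}=X_{L_0}$ near $Z$. Since $\|X_{L_0}(z)\|\ge c_p\|z-p\|$ near each $p\in Z$, with $c_p>0$, we can ensure that $\|\theta_*X_{L_1}-X_{L_0}\|<\|X_{L_0}\|$ on $W$. So the realized field $G_0=\theta_*X_{L_1}$ is joined to $G_1=G$ by a smooth admissible homotopy $G_\tau$.

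\paragraph{Step 5: conclusion.}
Choose a radial function $\zeta:\RR^N\to[0,1]$ such that each of $\supp\zeta$ and $\supp(1-\zeta)$ is a locally finite union of disjoint compact shells or balls. Pass from $G_0$ to $G_1$ by the two homotopies
\[
G_{\tau\zeta(z)}(z)\qquad\text{and}\qquad G_{\zeta(z)+\tau(1-\zeta(z))}(z).
\]
Each is supported in a union of compact subsets of $W$ that have disjoint, bounded, locally finite neighborhoods in $W$. Apply Step~2 in all these neighborhoods at once, for the first homotopy and then for the second. In each round the coordinate changes have disjoint supports, so they define a diffeomorphism of $\RR^N$. Hence $G$ is realized. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}
Let $J=\mathrm{diag}(I_n,-I_m)$. At a zero of a minimax field, the Jacobian is similar to $JH$ for a real symmetric $H$. The bound on its nonreal eigenvalues is classical. If $JHv=\lambda v$ and $JHv'=\lambda'v'$, with $\lambda$ and $\lambda'$ in the upper half-plane, then
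\[
\lambda\,v'^*Jv=v'^*Hv=\overline{\lambda'}\,v'^*Jv,
\]
so $v'^*Jv=0$. The span of these eigenvectors therefore meets $\mathbb C^n\times0$ and $0\times\mathbb C^m$ trivially, and its dimension is at most $\min(n,m)$.

Conversely, near a nonresonant zero a smooth field is smoothly conjugate to its linear part \citep{Sternberg}. A pair of eigenvalues $a\pm ib$ is produced by the objective $-\frac a2(x_j^2-y_j^2)+bx_jy_j$, which uses one variable of each player. A real eigenvalue $\lambda$ is produced by $-\lambda x_j^2/2$ or by $\lambda y_j^2/2$. If there are at most $\min(n,m)$ pairs, a sum of such terms realizes the linear part up to similarity. Apply Theorem~\ref{thm:main}. When $|n-m|\le1$ we have $\min(n,m)=\lfloor N/2\rfloor$, so the condition always holds. \qed

\subsection{Proofs of Corollaries~\ref{cor:compact} and~\ref{cor:discrete}}
For Corollary~\ref{cor:compact}, perturb $G$ outside a neighborhood of $K$ so that all its zeros are nondegenerate. In a small ball about each zero $p$, first make the field linear using a cutoff. Then replace it by $A(\|z-p\|)(z-p)$, where $A$ is a path of invertible matrices that equals $\mathrm{diag}(\pm1,1,\dots,1)$ near $0$ and ends at the Jacobian. This creates no new zeros. Near each zero the field is now $X_L$ for a diagonal quadratic $L$, so Theorem~\ref{thm:main} applies.

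For Corollary~\ref{cor:discrete}, take $K=A$. Then $\varphi(A)$ is asymptotically stable for some $X_L$. On its basin there is a smooth proper function $f\ge0$ that vanishes exactly on $\varphi(A)$ and has $X_Lf<0$ elsewhere \citep{Wilson}. Put $U_0=\{f<1\}$. Choose $\varepsilon<1/2$ so that $\{f\le2\varepsilon\}$ lies in $U$ and contains no zero.

Each method has the form $z^+=z+sX_L(z)+O(s^2)$, uniformly on $\{f\le1\}$. For small $s$, a step decreases $f$ by at least a fixed multiple of $s$ on $\{\varepsilon\le f\le1\}$, and maps $\{f\le\varepsilon\}$ into $\{f\le2\varepsilon\}$. So the iterates eventually remain in $\{f\le2\varepsilon\}$. There $\|z^+-z\|$ is bounded below, so they do not converge. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}
\paragraph{Step 1: a box in which $R$ is constant on orbits.}
Apply Corollary~\ref{cor:compact} to a rotation in two coordinates. We obtain an objective $L$ with a solid torus of closed orbits, whose return map on a neighborhood of $D$ is the identity. By the proof of Theorem~\ref{thm:main}, $L$ is free there. Choose three successive boxes $B_1,B_2,B_3$ over $D$ that avoid the return section, and an interior point $p$ of $B_2$ with $\ip{dL}{dL}\ne0$.

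Translate $L$ so that $p\ne0$ and $\nabla L(p)\cdot p=0$. The function
\[
\Lambda(z)=L(p)+\|p\|^2\,\frac{\nabla L(p)\cdot z}{p\cdot z}
\]
is homogeneous of degree zero and has the same value and gradient as $L$ at $p$. Using a cutoff, replace $L$ by $\Lambda$ in a tiny ball about $p$. This is a $C^1$-small change, so $t$ still increases in $B_2$, and the transit map $A$ of $B_2$ lies in $\GG(D)$.

Near $p$ we now have $X_LR=\ip{dR}{d\Lambda}=-z\cdot\nabla\Lambda=0$. So there is a small box $B_0=[r_0,r_1]\times D_0$ about $p$, in level coordinates, in which
\[
L+\alpha h^2R=\pm\big(r+\alpha h^2S(w)\big)
\]
for a function $S$ with $\nabla S\ne0$. The field $E(r,w)=\Gamma\nabla S$ has no zeros.

\paragraph{Step 2: every family can be produced in $B_0$.}
Call a family of maps of $D_0$ \emph{reachable} if the following holds for every slab of $B_0$, every $k$ and every $\delta>0$. For all sufficiently small $h$, there is a modification $L'$ in the slab such that the transit maps of $L'+\alpha h^2R$ are within $\delta$ of the family in $C^k([0,1]\times D_0)$. These transit maps are computed over a slightly larger disc, and outside $D_0$ they are $\mathrm{id}+O(h^2)$.

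Reachable families are closed under limits. They are closed under composition, by splitting the slab in two. Constant families in $\GG(D_0)$ are reachable by Proposition~\ref{prop:approx}.

We claim that $\exp(\alpha b^2e)$ is reachable for every constant vector $e\ne0$ and every $b\ge0$ compactly supported in the interior of $D_0$. Fix a level $r_*$ inside the slab. Embed a closed ball containing $\supp b$ in a small flow box of $E(r_*,\cdot)$, sending $e$ to a positive constant multiple of that field. Since $d\ge2$, the embedding can be chosen to preserve orientation. It then extends to some $\theta\in\GG(D_0)$, and $\theta_*(b^2e)=a^2E(r_*,\cdot)$ for a smooth $a\ge0$.

Let $\rho\ge0$ be a bump function concentrated near $r_*$ with $\int\rho^2=1$. Cut the $r$-axis into intervals of length $2h$. In each, insert the terrace of Lemma~\ref{lem:terrace} with $\nu=0$ and amplitude $\sqrt2\rho(r)a(w)$, frozen at the midpoint. This modification does not depend on $\alpha$. By the lemma with $\mu=\alpha$, the transit maps converge as $h\to0$ to the flow of $dw/dr=\alpha\rho^2a^2E$. As $\rho$ concentrates, that flow converges to $\exp(\alpha a^2E(r_*,\cdot))$. Placing approximations of $\theta$ before it and of $\theta^{-1}$ after it proves the claim.

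Every compactly supported field $V$ is a finite sum of fields $b^2e$, as in Lemma~\ref{lem:monotone}. By the Trotter formula, $\exp(\alpha V)$ is reachable. Let $\mathfrak L$ be the set of compactly supported $\alpha$-dependent fields $V_\alpha$ such that $\exp(\tau V_\alpha)$ is reachable for all $\tau\in\RR$. By the Trotter and commutator formulas, $\mathfrak L$ is a Lie algebra. It contains $V$ and $\alpha V$ for every $V$. The identity
\[
2f\partial_i=[\zeta\partial_i,\,w^if\partial_i]-[\zeta w^i\partial_i,\,f\partial_i],\qquad\zeta=1\text{ near }\supp f,
\]
writes every $V$ as a sum of brackets of compactly supported fields. So by induction $\mathfrak L$ contains every $\alpha^jV$. By polynomial approximation in $\alpha$, it contains every smooth compactly supported $V_\alpha$. The Euler product formula now shows that every smooth family in $\GG(D_0)$ is reachable.

\paragraph{Step 3: the return map.}
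Following orbits back from $B_0$ to the bottom of $B_2$ defines an embedding $\iota:D_0\to D$. Choose $\theta\in\GG(D)$ that moves the common support of the fields generating $\psi_\alpha$ into the interior of $\iota(D_0)$. By Proposition~\ref{prop:approx}, modify $L$ so that the transit map of $B_1$ approximates $\theta$ and that of $B_3$ approximates $\theta^{-1}A^{-1}$. Then take $h$ small and use Step~2 to approximate the family $\iota^{-1}\theta\psi_\alpha\theta^{-1}\iota$ in $B_0$. Call the resulting objective $L'$.

Outside $B_0$ it does not depend on $h$, so there the effect of $\alpha h^2R$ tends to zero. The return maps of $L'+\alpha h^2R$ are therefore as close as we wish to
\[
\theta^{-1}A^{-1}\circ A\,\theta\psi_\alpha\theta^{-1}\circ\theta=\psi_\alpha .
\]
The objective $h^{-2}L'+\alpha R$ has the same solution paths, so $h^{-2}L'$ is the required objective. \qed

\end{document}
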